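# Hidden convexity and finite-scenario duality for pseudo convex Lipschitz robust multiobjective programs in reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust multiobjective programs with uniformly Lipschitz data, a closed ground set, a solid ordering cone and an arbitrary uncertainty set. Suppose that every Lagrangian built from finitely many scenarios is $\varepsilon$-pseudo convex for every $\varepsilon>0$. We prove that in a reflexive space this infinitesimal condition is equivalent to a convexity inequality, with a distance estimate, which holds up to an arbitrarily small error for all objectives and scenarios at once. On a bounded ground set the condition yields a minimax theorem and, under Slater's condition, zero Lagrangian duality gap. Neither convexity nor weak lower semicontinuity is assumed. The proofs rest on an identity for the rate of common descent of a uniformly Lipschitz family. This identity also gives, without pseudo convexity, approximate Fritz John conditions with finitely many scenarios at a single point. Each of these results fails in every nonreflexive Banach space.

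**Keywords** Approximate solutions · Generalized convexity · Minimax theorem · Duality · Reflexivity · Robust multiobjective optimization

**Mathematics Subject Classification (2020)** 46B10 · 49J35 · 49J52 · 90C29 · 90C46

## 1 Introduction

*Robust optimization* asks for decisions that stay feasible in every scenario of an uncertainty set. In infinite dimensions a best robust decision often does not exist, so approximate solutions are the natural object of study. Their optimality and duality theory was developed under generalized convexity by Chuong and Kim [3] and, with uncertainty, by Fakhar, Mahyarinia and Zafarani [7]. Saadati and Oveisiha [20] took up the subject in Asplund spaces, using a notion of pseudo convexity with a tolerance $\vartheta$.

The duality in [20] is of Mond–Weir type: it compares feasible points with stationary points. It assumes sequentially compact uncertainty sets and a closedness property of the subdifferentials. This leaves a basic question. *Does pseudo convexity with a tolerance give a robust problem the global structure of a convex one?* For a bounded convex problem in a reflexive space, this structure consists of a convex upper image, a minimax theorem and a Lagrangian dual that uses finitely many scenarios at a time.

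Known results do not settle this. The minimax theorems of Fan [8] and Sion [22] need a compact topology in which the data are lower semicontinuous, while pseudo convex functions need not be weakly lower semicontinuous. The passage from invexity to a finite convexity inequality in [10] needs an extra condition on the kernel. The scalarization results in [17] concern finitely many smooth functions. The fuzzy rules for infinitely many nonconvex functions in [12, 13, 18] contain weak$^*$ neighborhoods, or combine subgradients at different points, or need an additional robustness hypothesis. Pseudo convexity can only be applied to a subgradient of small *norm* at *one* point.

Let $X,Y$ be Banach spaces, $\Omega\subset X$ a nonempty closed set, and $K\ne Y$ a closed convex cone with nonempty interior. Let $\mathcal V$ be any nonempty set. For $f:X\to Y$ and $g:X\times\mathcal V\to\mathbb R$ consider
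$$
(\mathrm{RP})\qquad \min\nolimits_K f(x)\quad\text{s.t.}\quad x\in F:=\{x\in\Omega\mid g(x,v)\le0\ \ \forall v\in\mathcal V\}.
$$
Several uncertain constraints are covered by taking the disjoint union of their uncertainty sets.

**Definition 1.1** (see [20]). Let $\vartheta\in K$. A point $\bar x\in F$ is

- (i) *weakly robust $\vartheta$-efficient* if $f(x)-f(\bar x)+\vartheta\notin-\operatorname{int}K$ for all $x\in F$;
- (ii) *weakly robust $\vartheta$-quasi-efficient* if $f(x)-f(\bar x)+\|x-\bar x\|\vartheta\notin-\operatorname{int}K$ for all $x\in F$.

We show that, for uniformly Lipschitz data whose finite-scenario Lagrangians are pseudo convex with every positive tolerance, the answer to the question is yes in reflexive spaces and in no others. For reflexive $X$ we obtain the following.

- This pseudo convexity is *equivalent* to an approximate convexity inequality with a distance estimate, valid for all scenarios simultaneously (Theorem 4.1).
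- If $\Omega$ is bounded, it implies a minimax theorem (Theorem 4.2). With Slater's condition it implies zero Lagrangian duality gap (Theorem 4.3).
- Without any pseudo convexity, finitely many scenarios give an approximate Fritz John condition near each weakly robust $\vartheta$-quasi-efficient solution (Theorem 3.2).

All three follow from one metric identity, Theorem 3.1. Theorems 3.3 and 4.5 show that reflexivity is necessary for each of them. Example 4.1 shows that the positive tolerance of [20] is essential.

Section 2 collects the tools and definitions. Section 3 proves the identity and the optimality conditions. Section 4 treats hidden convexity and duality.

## 2 Preliminaries

We write $B(x,r)$ for closed balls, $B_X$ for the closed unit ball, $\operatorname{co}$ for the convex hull and $K^+$ for the dual cone. The symbols $\partial$ and $N(\cdot\,;\Omega)$ denote the limiting subdifferential and normal cone [11].

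Fix $e\in\operatorname{int}K$. The set
$$\Lambda:=\{y^*\in K^+\mid\langle y^*,e\rangle=1\}$$
is nonempty, convex and weak$^*$ compact. Moreover, $y\notin-\operatorname{int}K$ if and only if $\max_{y^*\in\Lambda}\langle y^*,y\rangle\ge0$.

**Lemma 2.1** (Ekeland [6]). *Let $\Psi$ be a continuous real function, bounded below on a complete metric space $(M,d)$. For $p\in M$ and $c>0$ there is $q\in M$ with $\Psi(q)+c\,d(p,q)\le\Psi(p)$ and $\Psi\ge\Psi(q)-c\,d(\cdot,q)$ on $M$.*

**Lemma 2.2.**

- (i) (See [5].) *A reflexive space has an equivalent norm that is Fréchet differentiable away from the origin.*
- (ii) (See [19].) *If $A$ is a nonempty closed bounded convex subset of a reflexive space $E$, then the functionals that strongly expose $A$ are dense in $E^*$.*
- (iii) (James [9].) *If $X_0$ is a nonreflexive Banach space, there are bounded sequences $(x_k)\subset X_0$ and $(a_n)\subset X_0^*$ with $\langle a_n,x_k\rangle=1$ for $n\le k$ and $\langle a_n,x_k\rangle=0$ for $n>k$.*

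A nonempty family $G$ of real functions on $\Omega$ is *uniformly Lipschitz* if its members have a common Lipschitz constant, denoted by $\ell>0$.

**Definition 2.1.** The *rate of common descent* of $G$ at $z\in\Omega$ is
$$
|\nabla G|(z):=\limsup_{x\to z,\ x\in\Omega\setminus\{z\}}\frac{\big[\inf_{h\in G}(h(z)-h(x))\big]_+}{\|x-z\|},
$$
with value $0$ at isolated points. For $G=\{h\}$ this is the slope $|\nabla h|(z)$ of [4].

If $\Psi:=\sup_{h\in G}h$ is finite, then $\inf_h(h(z)-h(x))\le\Psi(z)-\Psi(x)$. Hence
$$
|\nabla G|\le|\nabla\Psi|.\tag{2.1}
$$
Suppose that $X$ is Asplund, $h$ is Lipschitz near $z$ and $|\nabla h|(z)<c$. Then $z$ locally minimizes $h+c\|\cdot-z\|$ on $\Omega$, and the sum rule [11, Theorem 3.36] gives
$$
0\in\partial h(z)+cB_{X^*}+N(z;\Omega).\tag{2.2}
$$

The next lemma is the usual passage from slopes to descent, applied to a smoothed maximum.

**Lemma 2.3.** *Let $S$ be a finite family of Lipschitz functions on $\Omega$. Let $x\in\Omega$, $t>0$ and $0<m<m'$. Suppose that $|\nabla L|(z)>m'$ for all $L\in\operatorname{co}S$ and $z\in\Omega\cap B(x,t)$. Then some $y\in\Omega\cap B(x,t)$ satisfies $h(y)\le h(x)-mt$ for all $h\in S$.*

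*Proof.* Choose $\delta>0$ with $\delta\log|S|\le(m'-m)t$, and put
$$\Psi(z):=\delta\log\sum_{h\in S}\exp\frac{h(z)-h(x)}\delta .$$
By Taylor's formula, for each $z$ there is $L\in\operatorname{co}S$ such that
$$\Psi(z')-\Psi(z)=L(z')-L(z)+O(\|z'-z\|^2).$$
Thus $|\nabla\Psi|>m'$ on $\Omega\cap B(x,t)$. Apply Lemma 2.1 on this set with $p=x$ and $c=m'$. The resulting point $y$ cannot lie in the open ball, so $\|y-x\|=t$. For $h\in S$ we get
$$h(y)-h(x)\le\Psi(y)\le\delta\log|S|-m't\le-mt.\qquad\square$$

**Assumptions.**

- **(H1)** $X$ is reflexive.
- **(H2)** On a neighborhood of $\Omega$, the map $f$ is Lipschitz and the functions $g(\cdot,v)$ are Lipschitz with a constant independent of $v$.

Put $G_P:=\{\langle y^*,f\rangle\mid y^*\in\Lambda\}\cup\{g(\cdot,v)\mid v\in\mathcal V\}$. The members of $\operatorname{co}G_P$ are the *normalized Lagrangians*
$$
L=\langle y^*,f\rangle+\sum_{j=1}^k\mu_j\,g(\cdot,v_j),\qquad y^*\in K^+,\quad\mu_j\ge0,\quad\langle y^*,e\rangle+\sum_j\mu_j=1,\tag{2.3}
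$$
where the sum may be empty.

**Definition 2.2.** Let $\varepsilon>0$. A family $G$ is *$\varepsilon$-pseudo convex* on $\Omega$ if, for all $L\in\operatorname{co}G$ and $z\in\Omega$,
$$
|\nabla L|(z)<\varepsilon\quad\Longrightarrow\quad L(x)\ge L(z)-\varepsilon\|x-z\|\quad\forall x\in\Omega .
$$
It is *fully pseudo convex* if this holds for every $\varepsilon>0$. Equivalently,
$$
L(z)-L(x)\le|\nabla L|(z)\,\|x-z\|\qquad\forall L\in\operatorname{co}G,\ \ x,z\in\Omega.\tag{2.4}
$$

Adding constants to the members of $G$ does not affect these properties.

**Remark 2.1.** Let $X$ be Asplund and let (H2) hold. Regard each map $(f,g(\cdot,v_1),\dots,g(\cdot,v_k))$ as an objective ordered by $K\times\mathbb R^k_+$. Suppose that these maps are $\vartheta$-type I pseudo convex at all points of $\Omega$ in the sense of [20, Definition 2.1], with $\vartheta=\varepsilon(e,1,\dots,1)$. Then $G_P$ is $\varepsilon$-pseudo convex.

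Indeed, let $L(x)<L(z)-\varepsilon\|x-z\|$ and $u\in\partial L(z)$. That definition provides $w\in-N(z;\Omega)^+$ with $\|w\|\le\|x-z\|$ and $\langle u,w\rangle<-\varepsilon\|x-z\|$. This excludes (2.2) for $h=L$ and $c=\varepsilon$, so $|\nabla L|(z)\ge\varepsilon$.

**Remark 2.2.** In [20] the constraints only satisfy a quasiconvexity requirement. This is too weak for Lagrangian duality even on the line. The problem with $\Omega=[-1,1]$, $f(x)=-x$ and $g(x)=1-\exp(-x)$ satisfies that definition, with $w=x-z$, and has a duality gap. For this reason we treat objectives and constraints alike.

**Example 2.1.** Let $X=L^2(0,1)$, let $C$ be a nonempty closed convex set of nonnegative functions, and let $\Omega=\{x\mid |x|\in C\}$. The functions $x\mapsto\varphi(|x|)$, with $\varphi$ convex and $1$-Lipschitz on $X$, form a fully pseudo convex family. To verify (2.4), move from $z$ along $\operatorname{sign}(z)\big((1-t)|z|+t|x|\big)$, with $\operatorname{sign}0=1$. The family contains $\big\||x|-1\big\|$, which is neither convex nor weakly lower semicontinuous on $X$.

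## 3 Robust necessary and sufficient optimality conditions

We begin with the result on which the paper rests. It says that if every finite mixture can be decreased at a given rate throughout an open set, then all members of the family can be decreased together at that rate.

**Theorem 3.1.** *Let $\Omega$ be a closed subset of a reflexive space $X$, and let $G$ be a uniformly Lipschitz family on $\Omega$. For every nonempty relatively open set $U\subset\Omega$,*
$$
\inf_{z\in U}|\nabla G|(z)=\inf_{z\in U}\ \inf_{L\in\operatorname{co}G}|\nabla L|(z).\tag{3.1}
$$

*Proof.* Clearly $|\nabla G|\le|\nabla L|$ for $L\in\operatorname{co}G$. For the opposite inequality, let $m>0$ be smaller than the right side of (3.1), and let $\bar x\in U$. We prove that $|\nabla G|(\bar x)\ge m$. Extend each $h\in G$ to an $\ell$-Lipschitz function on $X$, and choose $r>0$ with $\Omega\cap B(\bar x,r)\subset U$.

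**Step 1: steps and records.** Call $(x,t)$ *admissible* if $x\in\Omega$, $t>0$ and $\|x-\bar x\|+t\le r$. For a finite $S\subset G$, an *$S$-step* from $(x,t)$ is a point $y\in\Omega\cap B(x,t)$ with
$$h(y)\le h(x)-mt\qquad\forall h\in S.$$
By Lemma 2.3, $S$-steps exist from every admissible pair. The *record* of a step consists of its velocity and its worst rate of increase over the whole family:
$$
\rho:=\frac1t\Big(y-x,\ \sup_{h\in G}\big(h(y)-h(x)\big)\Big)\in Q:=B_X\times[-\ell,\ell].
$$

Let $|\cdot|$ be the norm on $X$ from Lemma 2.2(i). Distances in $E:=X\times\mathbb R$ refer to the Fréchet smooth norm $|(w,s)|=(|w|^2+s^2)^{1/2}$.

A *target* is a closed convex set $A\subset Q$ such that $(w,s)\in A$ and $-\ell\le s'\le s$ imply $(w,s')\in A$. For a nonempty target,
$$
s\mapsto\operatorname{dist}((w,s),A)\ \text{ is nondecreasing on }[-\ell,\infty).\tag{3.2}
$$
Indeed, let $-\ell\le s_1\le s_2$ and $(w',s')\in A$. Then $(w',\min\{s',s_1\})\in A$, and this point is at least as close to $(w,s_1)$ as $(w',s')$ is to $(w,s_2)$.

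Call a target $A$ *approachable* if, for every admissible $(x,t)$ and every finite $S\subset G$, there are $S$-steps from $(x,t)$ with records arbitrarily close to $A$. The target $Q$ is approachable.

**Step 2: the intersection $A$ of a chain $(A_i)$ of approachable targets is approachable.** By weak compactness, $A$ is a nonempty target and $\max_A\xi=\inf_i\max_{A_i}\xi$ for every $\xi\in E^*$. So, given $\xi$, a finite $S$ and $\delta>0$, every admissible pair has an $S$-step whose record satisfies
$$
\langle\xi,\rho\rangle\le\max\nolimits_A\xi+\delta/2.\tag{3.3}
$$

Fix an admissible $(x,t)$, a finite $S$ and $\delta>0$. Define the continuous maps
$$
P(y):=\Big(y-x,\ \sup_{h\in G}\big(h(y)-h(x)\big)\Big),\qquad\Delta(\tau,y):=\operatorname{dist}(P(y),\tau A).
$$
Let $M$ be the closed set of all $(\tau,y)\in[0,t]\times\Omega$ with
$$
\|y-x\|\le\tau,\qquad h(y)\le h(x)-m\tau\ \ (h\in S),\qquad\Delta(\tau,y)\le\delta(t+\tau).
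$$
It contains $(0,x)$. Order $M$ by $(\tau,y)\preceq(\tau',y')$ if $\|y'-y\|\le\tau'-\tau$. Every chain is a Cauchy net, and its limit is an upper bound. Hence $M$ has a maximal element $(\tau,y)$.

Suppose that $\tau<t$. For $0<\sigma\le t-\tau$ the pair $(y,\sigma)$ is admissible. If $y'$ is an $S$-step from $(y,\sigma)$, then $(\tau+\sigma,y')$ satisfies the first two conditions defining $M$. If $\Delta(\tau,y)=0$, continuity gives the third condition for small $\sigma$. This contradicts maximality.

Now let $\Delta(\tau,y)>0$, which forces $\tau>0$. Choose $p\in A$ with $|P(y)-\tau p|=\Delta(\tau,y)$, and let $\xi$ be the derivative of the norm at $P(y)-\tau p$. Since $\tau p$ is a nearest point in the convex set $\tau A$, we have $\langle\xi,p\rangle=\max_A\xi$. Choose an $S$-step $y'$ from $(y,\sigma)$ whose record $\rho$ satisfies (3.3).

The vectors $P(y')$ and $P(y)+\sigma\rho$ have the same first component. The second component of $P(y')$ is at least $-\ell(\tau+\sigma)$ and at most that of $P(y)+\sigma\rho$. By (3.2),
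$$
\begin{aligned}
\Delta(\tau+\sigma,y')&\le|P(y)-\tau p+\sigma(\rho-p)|\\
&=\Delta(\tau,y)+\sigma\langle\xi,\rho-p\rangle+o(\sigma)\\
&\le\Delta(\tau,y)+\delta\sigma/2+o(\sigma).
\end{aligned}
$$
The remainder is uniform in $\rho\in Q$ because the norm is Fréchet differentiable. Thus $(\tau+\sigma,y')\in M$ for small $\sigma$, which again contradicts maximality.

Therefore $\tau=t$. Then $y$ is an $S$-step from $(x,t)$ with record within $2\delta$ of $A$. This proves Step 2.

**Step 3: a minimal target.** By Step 2 and Zorn's lemma there is a minimal approachable target $A$. We claim that
$$s^*:=\max\{s\mid(w,s)\in A\}\le-m.$$
Suppose instead that $\gamma:=(s^*+m)/4>0$. By Lemma 2.2(ii), some $\xi=(a,1)\in E^*$ with $\|a\|\le\gamma$ strongly exposes a point $p_0=(w_0,s_0)$ of $A$. Then
$$s_0\ge s^*-2\gamma=-m+2\gamma.$$
Let $\nu(w,s):=2\ell\|w\|+|s|$, which is an equivalent norm on $E$. For a sufficiently small $\kappa>0$, the set
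$$A':=\{p\in A\mid\langle\xi,p\rangle\le\langle\xi,p_0\rangle-\kappa\}$$
satisfies $\nu(p-p_0)<\gamma/2$ for all $p\in A\setminus A'$. The set $A'$ is a target and does not contain $p_0$. We show that it is approachable.

Given an admissible $(x,t)$ and a finite $S$, choose a function $h_0\in G$ that is nearly the worst one for the velocity $w_0$:
$$
h_0(x+tw_0)-h_0(x)\ge\sup_{h\in G}\big(h(x+tw_0)-h(x)\big)-\gamma t .
$$
Let $y$ be any $(S\cup\{h_0\})$-step from $(x,t)$, with record $\rho=(w,s)$. For every $h\in G$,
$$
\begin{aligned}
h(y)-h(x)&\le h_0(y)-h_0(x)+\gamma t+2\ell t\|w-w_0\|\\
&\le t\,\big(-m+\gamma+2\ell\|w-w_0\|\big).
\end{aligned}
$$
It follows that $s_0-s\ge\gamma-2\ell\|w-w_0\|$, and so $\nu(\rho-p_0)\ge\gamma$. All these records therefore stay a fixed positive distance from $A\setminus A'$. They come arbitrarily close to $A$, so they come arbitrarily close to $A'$. Hence $A'$ is approachable, contrary to the minimality of $A$. The claim follows.

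**Step 4.** Let $0<t\le r$ and $0<\delta<m$. Since $A$ is approachable and $s^*\le-m$, some $y\in\Omega\cap B(\bar x,t)$ satisfies
$$h(y)\le h(\bar x)-(m-\delta)t\qquad\forall h\in G.$$
Letting $t$ and $\delta$ tend to zero gives $|\nabla G|(\bar x)\ge m$. $\square$

**Remark 3.1.** Step 2 adapts Blackwell's approachability argument [2]. Removing a small slice from a minimal convex set, as in Step 3, is the device used by Namioka and Asplund [15] to prove the Ryll-Nardzewski theorem.

We now apply the identity to (RP).

**Theorem 3.2.** *Assume* (H1) *and* (H2). *Let $\vartheta\in K$ and $\bar x\in F$.*

(i) *Suppose that $\bar x$ is weakly robust $\vartheta$-quasi-efficient. Then for every $\eta>0$ there are $z\in\Omega$ and a normalized Lagrangian* (2.3) *such that*
$$
\|z-\bar x\|<\eta,\qquad g(\bar x,v_j)>-\eta\ \ \forall j,\qquad|\nabla L|(z)<\langle y^*,\vartheta\rangle+\eta.\tag{3.4}
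$$
*In particular,*
$$
0\in\partial\langle y^*,f\rangle(z)+\sum_{j=1}^k\mu_j\,\partial_xg(z,v_j)+\big(\langle y^*,\vartheta\rangle+\eta\big)B_{X^*}+N(z;\Omega).\tag{3.5}
$$

(ii) *Conversely, suppose that $G_P$ is fully pseudo convex and that* (3.4) *can be satisfied for every $\eta>0$ with $\langle y^*,e\rangle$ bounded away from zero. Then $\bar x$ is weakly robust $\vartheta$-quasi-efficient.*

*Proof.* (i) Let $G$ consist of the functions
$$\big\langle y^*,\,f(\cdot)-f(\bar x)+\|\cdot-\bar x\|\vartheta\big\rangle\quad(y^*\in\Lambda)$$
and of those $g(\cdot,v)$ with $g(\bar x,v)>-\eta$. This family is uniformly Lipschitz, and its members are nonpositive at $\bar x$.

Let $x\in\Omega$ with $\ell\|x-\bar x\|<\eta$, where $\ell$ is a Lipschitz constant for all $g(\cdot,v)$. If $x\in F$, some function of the first kind is nonnegative at $x$. If $x\notin F$, some $g(x,v)$ is positive, and then $g(\cdot,v)\in G$. Hence $|\nabla G|(\bar x)=0$.

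Theorem 3.1 gives $z\in\Omega$ with $\|z-\bar x\|<\eta$ and $h\in\operatorname{co}G$ with $|\nabla h|(z)<\eta$. Up to a constant, $h=L+\langle y^*,\vartheta\rangle\|\cdot-\bar x\|$ with $L$ as in (2.3). This proves (3.4). The inclusion (3.5) follows from (2.2) and the sum rule.

(ii) Fix $x\in F$, and let $\ell$ be a Lipschitz constant for $G_P$. We have $L(x)\le\langle y^*,f(x)\rangle$ and $L(z)\ge\langle y^*,f(\bar x)\rangle-(1+\ell)\eta$. By (2.4) and (3.4),
$$\big\langle y^*,f(x)-f(\bar x)+\|x-\bar x\|\vartheta\big\rangle\ge-O(\eta).$$
Divide by $\langle y^*,e\rangle$ and let $\eta\to0$. The maximum of the left side over $\Lambda$ is then nonnegative, as required. $\square$

**Remark 3.2.** Compared with [20, Theorems 3.1 and 3.3], there is no topology on $\mathcal V$, no closedness assumption on $\partial_xg$, no Asplund assumption on $Y$ and no closure operation in (3.5). The price is that the point must be allowed to move. On $\mathbb R$, take $f(x)=-x$ and $g(x,n)=\max\{-x,x-2/n\}$. Then $F=\{0\}$, and all subgradients at $0$ equal $-1$.

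For the converse results, let $X$ be nonreflexive. Write $X=X_0\times\mathbb R$, where $X_0$ is a closed hyperplane, and take $(x_k)$ and $(a_n)$ from Lemma 2.2(iii). Let $X_1$ be the closed span of the $x_k$. Since $(a_n)$ is bounded,
$$
\langle a_n,x\rangle\to0\qquad\forall x\in X_1.\tag{3.6}
$$

**Theorem 3.3.** *Let $X$ be a nonreflexive Banach space.*

- (i) *The identity* (3.1) *fails for $\Omega=U=X$ and a bounded family of linear functionals.*
- (ii) *There is a scalar convex problem* (RP) *with $\mathcal V=\mathbb N$ that satisfies* (H2) *and has an optimal solution, but for which*
$$
\inf_{z\in\Omega}\operatorname{dist}\Big(0,\ \operatorname{cl}^*\operatorname{co}\Big(\partial f(z)\cup\bigcup_n\partial_xg(z,n)\Big)+N(z;\Omega)\Big)>0 .
$$

*Proof.* (i) Choose $x^{**}\in X^{**}$ of norm one with $\operatorname{dist}(x^{**},X)>\frac12$. Put
$$G=\{u\in B_{X^*}\mid\langle x^{**},u\rangle\ge\tfrac12\}.$$
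This set is convex, so the right side of (3.1) is at least $\frac12$. For $x\in X$, the restriction of $x^{**}$ to the annihilator of $x$ has norm $\operatorname{dist}(x^{**},\mathbb Rx)>\frac12$. Thus some $u\in G$ vanishes at $x$. Hence $|\nabla G|\equiv0$.

(ii) Put $\Omega=X_1\times\mathbb R$ and
$$
f(x,s)=-\tfrac12\langle a_1,x\rangle-s,\qquad g((x,s),n)=\tfrac12\langle a_1,x\rangle-\langle a_n,x\rangle+\max\{-s,\,3s-4/n\}.
$$
The origin is feasible. By (3.6), every feasible point satisfies $\frac12\langle a_1,x\rangle+\max\{-s,3s\}\le0$, and hence $f(x,s)\ge0$. So the origin is optimal.

Let $z=(x,s)\in\Omega$. If $s\le0$, put $d=(0,1)$. If $s>0$, put $d=(x_k,-\frac14)$ with $k>1/s$. In both cases every subgradient $u$ of $f$ or of any $g(\cdot,n)$ at $z$ satisfies $\langle u,d\rangle\le-\frac14$. In the first case the value is $-1$. In the second it is at most $-\frac12+\frac14$ for $f$ and for $n\le k$, and it equals $\frac12-\frac34$ for $n>k$.

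This inequality passes to the weak$^*$ closed convex hull. The vectors $d$ are uniformly bounded and are annihilated by $N(z;\Omega)$, which proves the assertion. $\square$

**Remark 3.3.** The identity (3.1) involves only distances and real Lipschitz functions. Theorems 3.1 and 3.3(i) therefore characterize reflexivity in purely metric terms. Characterizations of a different kind, through embeddings, are given in [14, 16].

## 4 Robust duality

We first determine what full pseudo convexity means globally. The hypothesis concerns one finite mixture at a time, while the conclusion provides one point that serves the entire family.

**Theorem 4.1 (Hidden Convexity).** *Let $\Omega$ be a closed subset of a reflexive space, and let $G$ be a uniformly Lipschitz family on $\Omega$. The following are equivalent.*

- (i) *$G$ is fully pseudo convex.*
- (ii) *For all $x_0,x_1\in\Omega$, $t\in(0,1)$ and $\delta>0$ there is $z\in\Omega$ with*
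$$
\|z-x_0\|\le\frac t{1-t}\|x_1-x_0\|,\qquad h(z)\le(1-t)h(x_0)+t\,h(x_1)+\delta\quad\forall h\in G.
$$

*Proof.* (ii)$\Rightarrow$(i). Let $L\in\operatorname{co}G$ with $L(x_1)<L(x_0)$. The inequality in (ii) also holds for $L$. Take $\delta=t^2$ and let $t\to0$. This gives
$$|\nabla L|(x_0)\ge\frac{L(x_0)-L(x_1)}{\|x_1-x_0\|},$$
which is (2.4).

(i)$\Rightarrow$(ii). We may assume that $D:=\|x_1-x_0\|>0$ and, after subtracting constants, that $h(x_1)=0$ for all $h\in G$. Put $T=tD/(1-t)$ and $\gamma=\delta/2$. Give $\mathbb R\times X$ the maximum norm and consider the closed set
$$M:=\{(s,z)\in\mathbb R\times\Omega\mid\|z-x_0\|\le s\le T\}.$$
For $h\in\operatorname{co}G$ define
$$
\hat h(s,z):=(D+s)h(z)-Dh(x_0)-2\gamma s .
$$
The family $\hat G=\{\hat h\mid h\in G\}$ is uniformly Lipschitz and uniformly bounded on $M$. Its convex hull consists of the functions $\hat L$ with $L\in\operatorname{co}G$.

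The supremum $\Psi$ of $\hat G$ vanishes at $(0,x_0)$. By Lemma 2.1 and (2.1), there is $(s_0,z_0)\in M$ with
$$\Psi(s_0,z_0)\le0,\qquad|\nabla\hat G|(s_0,z_0)\le\gamma/2.$$

Suppose that $s_0<T$. Apply Theorem 3.1 on $M$ with $U=M\cap\{s<T\}$. We obtain $(s,z)\in U$ and $L\in\operatorname{co}G$ with $|\nabla\hat L|(s,z)<\gamma$.

For small $\tau>0$ and $y\in\Omega\cap B(z,\tau)$, the point $(s+\tau,y)$ belongs to $M$ and has distance $\tau$ from $(s,z)$. Hence $\hat L(s+\tau,y)\ge\hat L(s,z)-\gamma\tau$, that is,
$$
(D+s+\tau)\big(L(z)-L(y)\big)\le\tau\big(L(z)-\gamma\big).
$$
Taking $y=z$ gives $L(z)\ge\gamma$. Taking $\tau=\|y-z\|\to0$ then gives
$$|\nabla L|(z)\le\frac{L(z)-\gamma}{D+s}.$$
Since $\|z-x_1\|\le D+s$, inequality (2.4) yields
$$L(z)=L(z)-L(x_1)\le L(z)-\gamma,$$
a contradiction.

Therefore $s_0=T$, and $(D+T)h(z_0)\le Dh(x_0)+2\gamma T$ for all $h\in G$. As $D/(D+T)=1-t$, the point $z_0$ satisfies (ii). $\square$

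**Remark 4.1.** For $G=G_P$, the inequality in (ii) reads
$$f(z)\in(1-t)f(x_0)+tf(x_1)+\delta e-K,\qquad g(z,\cdot)\le(1-t)g(x_0,\cdot)+t\,g(x_1,\cdot)+\delta .$$
Thus, up to closure under uniform errors, the upper image of $(f,g)$ is convex.

The factor $t/(1-t)$ is sharp for $t\le\frac12$. To see this, take $\Omega=\{-1\}\cup[0,\infty)$, $h(-1)=0$ and $h(x)=1/(1+x)$ for $x\ge0$, with $x_0=0$ and $x_1=-1$.

A convex upper image alone does not reduce an infinite family to finite mixtures. The next theorem makes that reduction, and it needs only one tolerance.

**Theorem 4.2 (Minimax).** *Let $\Omega$ be a closed bounded subset of a reflexive space. Let $G$ be uniformly Lipschitz and $\varepsilon$-pseudo convex on $\Omega$, with finite supremum. Then*
$$
0\le\inf_{x\in\Omega}\sup_{h\in G}h(x)-\sup_{L\in\operatorname{co}G}\inf_{x\in\Omega}L(x)\le\varepsilon\operatorname{diam}\Omega .
$$
*In particular, the two values coincide if $G$ is fully pseudo convex.*

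*Proof.* The first inequality is obvious. The function $\Psi=\sup_{h\in G}h$ is Lipschitz and bounded on $\Omega$. By Lemma 2.1 there is $x_0$ with $|\nabla\Psi|(x_0)\le\varepsilon/2$.

Fix $\eta>0$ and put
$$G_0=\{h\in G\mid h(x_0)>\Psi(x_0)-\eta\}.$$
By the uniform Lipschitz property, $\Psi=\sup_{h\in G_0}h$ near $x_0$. Hence $|\nabla G_0|(x_0)\le\varepsilon/2$ by (2.1).

Theorem 3.1 provides $z\in\Omega$ and $L\in\operatorname{co}G_0$ with $\|z-x_0\|<\eta$ and $|\nabla L|(z)<\varepsilon$. By $\varepsilon$-pseudo convexity,
$$
\inf_\Omega L\ge L(z)-\varepsilon\operatorname{diam}\Omega\ge\Psi(x_0)-(1+\ell)\eta-\varepsilon\operatorname{diam}\Omega .
$$
Since $\Psi(x_0)\ge\inf_\Omega\Psi$, letting $\eta\to0$ completes the proof. $\square$

For $y^*\in\Lambda$ define the *finite-scenario dual value*
$$
d(y^*):=\sup_{k,\ \mu_j\ge0,\ v_j\in\mathcal V}\ \inf_{x\in\Omega}\Big(\langle y^*,f(x)\rangle+\sum_{j=1}^k\mu_j\,g(x,v_j)\Big).
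$$
The weak duality inequality $d(y^*)\le\inf_F\langle y^*,f\rangle$ always holds.

**Theorem 4.3 (Strong Duality).** *Assume* (H1) *and* (H2). *Let $\Omega$ be bounded and $G_P$ fully pseudo convex. Suppose that $\sup_vg(x^0,v)<0$ for some $x^0\in\Omega$. Then:*

- (i) *$d(y^*)=\inf_F\langle y^*,f\rangle$ for every $y^*\in\Lambda$;*
- (ii) *for $\vartheta\in K$, a point $\bar x\in F$ is weakly robust $\vartheta$-efficient if and only if $\langle y^*,f(\bar x)-\vartheta\rangle\le d(y^*)$ for some $y^*\in\Lambda$.*

*Proof.* Let $\Phi$ be a convex, uniformly bounded family of functions on $\Omega$ of the form $\langle y^*,f\rangle+\text{const}$ with $y^*\in\Lambda$. Suppose that $\sup_{\varphi\in\Phi}\varphi\ge0$ on $F$.

The family $\Phi\cup\{g(\cdot,v)\mid v\in\mathcal V\}$ is fully pseudo convex. Its supremum is finite and nonnegative on $\Omega$. By Theorem 4.2 there are $\tau_i\in[0,1]$, $\varphi_i\in\Phi$ and $q_i\in\operatorname{co}\{g(\cdot,v)\mid v\in\mathcal V\}$ with
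$$\tau_i\varphi_i+(1-\tau_i)q_i\ge-1/i\quad\text{on }\Omega.$$
Evaluation at $x^0$ shows that $\liminf\tau_i>0$. Thus, for large $i$,
$$
\varphi_i+\frac{1-\tau_i}{\tau_i}\,q_i\ge-\frac1{i\tau_i}\quad\text{on }\Omega,\tag{4.1}
$$
and the right side tends to zero.

To obtain (i), let $\Phi$ consist of the single function $\langle y^*,f\rangle-\inf_F\langle y^*,f\rangle$.

For (ii), let $\bar x$ be weakly robust $\vartheta$-efficient and take
$$\Phi=\{\langle y^*,f(\cdot)-f(\bar x)+\vartheta\rangle\mid y^*\in\Lambda\}.$$
Let $y^*\in\Lambda$ be a weak$^*$ cluster point of functionals defining the $\varphi_i$. Since $q_i\le0$ on $F$, inequality (4.1) gives $\langle y^*,f(\bar x)-\vartheta\rangle\le\inf_F\langle y^*,f\rangle$. Now apply (i). The converse follows from weak duality. $\square$

If the dependence on the scenario is also pseudo concave, a single scenario is enough.

**Corollary 4.4.** *Let $\Omega$ and $\mathcal V$ be nonempty closed bounded subsets of reflexive spaces, and let $g$ be Lipschitz on $\Omega\times\mathcal V$. Suppose that $\{g(\cdot,v)\}_{v\in\mathcal V}$ is fully pseudo convex on $\Omega$ and that $\{-g(x,\cdot)\}_{x\in\Omega}$ is fully pseudo convex on $\mathcal V$. Then*
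$$
\inf_{x\in\Omega}\sup_{v\in\mathcal V}g(x,v)=\sup_{v\in\mathcal V}\inf_{x\in\Omega}g(x,v).
$$

*Proof.* By Theorem 4.2, the left side is the supremum of $\inf_x\sum_j\lambda_jg(x,v_j)$ over all finite mixtures. Fix a mixture and $\delta>0$. Repeated application of Theorem 4.1 on $\mathcal V$ gives $v\in\mathcal V$ with
$$g(x,v)\ge\sum_j\lambda_jg(x,v_j)-\delta\qquad\forall x\in\Omega.$$
So the left side does not exceed the right side. The opposite inequality always holds. $\square$

**Remark 4.2.** Corollary 4.4 contains the minimax equality for Lipschitz convex–concave functions on closed bounded convex subsets of reflexive spaces. It is a nonconvex counterpart of the principle "primal worst equals dual best" of Beck and Ben-Tal [1].

Finally, we show that neither reflexivity nor the positive tolerance can be dropped.

**Theorem 4.5.** *In every nonreflexive Banach space $X$:*

- (i) *the implication* (i)$\Rightarrow$(ii) *of Theorem 4.1 fails, even without the distance estimate;*
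- (ii) *Theorems 4.2 and 4.3 fail for affine data on a closed bounded convex set.*

*Proof.* Keep the notation of (3.6), and let $C$ be the closed convex hull of the $x_k$. On $C$ the affine functions $b_n:=1-a_n$ take values in $[0,1]$ and converge pointwise to $1$. Moreover, $b_n(x_k)=0$ for $k\ge n$.

(i) Let $\Omega=C_+\cup C_-$, where $C_\pm=C\times\{\pm T\}$ and $T$ is so large that $\operatorname{dist}(C_+,C_-)\ge\operatorname{diam}C$. Let $h_n^\pm$ equal $b_n$ on $C_\pm$ and $0$ on $C_\mp$. These functions form a uniformly Lipschitz family $G$.

Each $L\in\operatorname{co}G$ is nonnegative. On each of the two pieces it is affine and has a zero. Affinity gives (2.4) for points in the same piece. It also gives $|\nabla L|(z)\ge L(z)/\operatorname{diam}C$, which proves (2.4) for points in different pieces. So $G$ is fully pseudo convex.

For $x_0\in C_+$ and $x_1\in C_-$, we have $\frac12h(x_0)+\frac12h(x_1)\le\frac12$ for all $h\in G$. However, $\sup_{h\in G}h\equiv1$ on $\Omega$.

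(ii) Affine families on convex sets are fully pseudo convex. For $G=\{b_n\}$ on $C$, the two values in Theorem 4.2 are $1$ and $0$.

Next, minimize $s$ over $C\times[0,1]$ subject to $b_n(x)-2s\le0$ for all $n$. Slater's condition holds at $s=1$, and the optimal value is $\frac12$. Any finitely many constraints are satisfied at $(x_k,0)$ for large $k$, so the dual value is $0$. $\square$

**Example 4.1.** Tolerance zero does not suffice, even for two functions on a Hilbert space. In the spirit of Shkarin's example [21], let $X=L^2(0,1)$ and
$$q(x)=-\int_0^1\big(t\,x(t)^2+(1-t)x(t)\big)\,dt .$$
A stationary point of $q$ on $B_X$ would have the form
$$x(t)=\frac{1-t}{2(\lambda-t)},\qquad\lambda\ge0,\qquad\lambda(1-\|x\|)=0.$$
For $\lambda<1$ this function is not in $L^2$. For $\lambda\ge1$ its norm is at most $\frac12$, which violates the last condition. So $q$ has no stationary point on $B_X$.

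Let $\Omega$ be the union of two unit balls $B_1,B_2$ at positive distance from each other. Near each ball, let $h_i$ be the corresponding translate of $q$, increased by $1$ near $B_i$. No nonzero nonnegative combination of $h_1$ and $h_2$ has a stationary point on $\Omega$. Each such combination therefore has arbitrarily short tangent descent directions at every point. Hence $(h_1,h_2)$ is type I pseudo convex with $\vartheta=0$ in the sense of [20]. Yet the two values in Theorem 4.2 are $\inf_{B_X}q+1$ and $\inf_{B_X}q+\frac12$.
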